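\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{a4wide}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{Hyp}{Hypothesis}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\def\a{\alpha}
\def\1{\mathbf{1}}
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}

\begin{document}
\title{\textbf{Lower deviation bounds and strong laws with non-zero limit for fractional martingales}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fractional martingales of order $\a\in(-\frac12,\frac12)$ whose adapted integrand is bounded by $1$. We determine, up to constants in the exponent and in the prefactor, the largest possible probability that such a process stays small while its $\beta$-variation is large. For $\a>0$ we show that the process, although centered, can be almost surely equivalent to a positive deterministic function. An integral test characterizes the non-decreasing regularly varying equivalents that it and its $\beta$-variation can have together, the latter with positive index. In particular, the law of large numbers can hold with a non-zero limit and a $\beta$-variation of order $t^a$, $a>0$, if and only if $a<2\a$. For $\a>0$ we also find the sharp divergence condition that forces oscillation.

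\medskip\noindent\footnotesize
\textbf{Keywords:} Fractional martingales, small deviations, law of large numbers, integral test\\
\textbf{AMS Subject classifications:} 60G22, 60G44, 60F15, 60E15
\end{abstract}

\section{Introduction}
Fractional martingales were introduced by Hu, Nualart and Song \cite{hns}. Given $\a\in(-\frac12,\frac12)$ and a martingale $M_t=\int_0^t\xi_s\,dW_s$, one sets $M^{(\a)}_t=\int_0^t(t-s)^\a dM_s$. The natural substitute for the bracket is the variation of order $\beta=2/(1+2\a)$, which is a constant multiple of $V_t=\int_0^t|\xi_s|^\beta ds$. Saussereau \cite{sau} studied exponential bounds for the probability that $\sup_{s\le t}|M^{(\a)}_s|$ is large and, for bounded $\xi$, the law of large numbers $\sup_{s\le t}|M^{(\a)}_s|/V_t\to0$. Maximal inequalities for more general kernels can be found in \cite{pan}. This paper gives lower bounds and examples which show how far the analogy between $V$ and a bracket can be taken. We assume throughout that $|\xi|\le1$.

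When $\a=0$, a time change gives
\begin{equation}\label{classical}
\P\Big(\sup_{s\le t}|M_s|\le u,\ \langle M\rangle_t\ge\nu\Big)\le C\exp(-c\,\nu/u^2).
\end{equation}
It also shows that, on the event $\{\langle M\rangle_\infty=\infty\}$, the martingale oscillates between $-\infty$ and $+\infty$ and $M_t/\langle M\rangle_t\to0$. We examine what becomes of these three facts.

For constant $\xi$, the small ball theorem of Li and Linde \cite{ll} gives \eqref{classical} for $M^{(\a)}$ and $V$, with $\nu/u^\beta$ in the exponent (see \cite{twy} for recent results on other Gaussian Volterra processes). Theorem \ref{small} shows that this rate is wrong for general integrands whenever $\a\neq0$. It has to be multiplied by $(\nu/t)^\a$ if $\a>0$ and by $(\nu/t)^{|\a|\beta}$ if $\a<0$, and the resulting rates are attained.

When $\a>0$, the integrand which attains the rate uses feedback, and it can be modified to make $M^{(\a)}$ follow a prescribed curve for ever. Let $\varphi$ and $v$ be positive, continuous, non-decreasing and regularly varying, $v$ with positive index. Theorem \ref{trend} states that one can have $M^{(\a)}_t\sim\varphi(t)$ and $V_t\sim v(t)$ almost surely if and only if
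\begin{equation}\label{test}
\int_1^\infty\left(\frac{\varphi(t)}{\sqrt{v(t)}}+\frac{v(t)^{1+\a}}{\varphi(t)^\beta}\right)\frac{dt}{t^{1+\a}}<\infty .
\end{equation}
For example, $M^{(\a)}_t/V_t$ can converge almost surely to $1$ while $V$ grows like a power of $t$. This contradicts the weak law stated in \cite[Proposition 2]{sau}; we explain the discrepancy in Section \ref{nota}. Finally, Theorem \ref{osc} shows that for $\a>0$ the process oscillates as soon as $\int_1^\infty(V_t/t)^\a\,dt/t=\infty$, and this condition is sharp. We know of no earlier results of these kinds for adapted integrands.

Section \ref{nota} contains the notations and the statements. The three theorems are proved in Sections \ref{proof-small}, \ref{proof-trend} and \ref{proof-osc}.

\section{Notations and main results}\label{nota}
Let $(\Omega,\F,(\F_t)_{t\ge0},\P)$ satisfy the usual conditions and carry an $(\F_t)$-Brownian motion $W$. We fix $\a\in(-\frac12,\frac12)$ and put
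\[
H=\a+\tfrac12,\qquad \beta=1/H,\qquad \theta=\a\beta=1-\beta/2 .
\]
\begin{Hyp}\label{hyp}
The process $\xi$ is progressively measurable and $|\xi|\le1$.
\end{Hyp}
Such a process is called \emph{admissible}. All our examples are adapted to the filtration of $W$. We write $X$ for $M^{(\a)}$ and set
\[
M_t=\int_0^t\xi_s\,dW_s,\qquad X^*_t=\sup_{s\le t}|X_s|,\qquad Q_t=\int_0^t\xi_s^2\,ds,\qquad V_t=\int_0^t|\xi_s|^\beta ds .
\]
By \cite[Lemma 2.2 and Theorem 2.6]{hns}, $X$ is continuous and its $\beta$-variation is $\langle M^{(\a)}\rangle_{\beta,t}=c_\a V_t$, where $c_\a>0$ depends only on $\a$. The letters $c,C$ denote positive constants which may change from line to line.

For $u>0$ and $0<\nu\le t$ let
\[
\Lambda(t,u,\nu)=\frac{\nu}{u^\beta}\Big(\frac\nu t\Big)^\gamma,\qquad
\gamma=\begin{cases}\a&\text{if }\a>0,\\ |\a|\beta&\text{if }\a\le0.\end{cases}
\]
The restriction $\nu\le t$ loses nothing, because $V_t\le t$.

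\begin{theo}\label{small}
There are constants $c,C>0$, depending only on $\a$, such that for all $u>0$ and $0<\nu\le t$,
\[
c\,e^{-C\Lambda(t,u,\nu)}\ \le\ \sup_{\xi}\,\P\big(X_t^*\le u,\ V_t\ge\nu\big)\ \le\ C\,e^{-c\Lambda(t,u,\nu)},
\]
where the supremum is over all admissible $\xi$.
\end{theo}

The next result describes the strong laws that a fractional martingale of positive order can obey.

\begin{theo}\label{trend}
Let $0<\a<\frac12$. Let $\varphi,v:[1,\infty)\to(0,\infty)$ be continuous, non-decreasing and regularly varying at infinity, with indices $b\ge0$ and $a>0$ respectively. The following are equivalent.
\begin{itemize}
\item[(i)] For some admissible $\xi$, $X_t/\varphi(t)\to1$ and $V_t/v(t)\to1$ almost surely as $t\to\infty$.
\item[(ii)] For some admissible $\xi$, with positive probability, both $X_t/\varphi(t)$ and $V_t/v(t)$ have a positive lower limit and a finite upper limit.
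\item[(iii)] Condition \eqref{test} holds.
\end{itemize}
\end{theo}

For $\varphi(t)=t^b$ and $v(t)=t^a$ the condition reads $H(a+\a a-\a)<b<\a+a/2$. We record three special cases.

\begin{prop}\label{cases}
Let $\a$ and $v$ be as in Theorem \ref{trend}. There is an admissible $\xi$ such that, almost surely, $V_t\sim v(t)$ and
\begin{itemize}
\item[(a)] $X_t/V_t\to1$, if and only if $\int_1^\infty\sqrt{v(t)}\,t^{-1-\a}dt<\infty$;
\item[(b)] $X_t\to1$, if and only if $\int_1^\infty(v(t)/t)^{1+\a}dt<\infty$;
\item[(c)] $X_t/V_t^H\to1$, if and only if $\int_1^\infty(v(t)/t)^\a\,dt/t<\infty$.
\end{itemize}
\end{prop}
\begin{proof}
Apply Theorem \ref{trend} with $\varphi=v$, $\varphi=1$ and $\varphi=v^H$, and recall that $v\to\infty$. In case (a) the first term of \eqref{test} dominates, since $1+\a-\beta<\frac12$. In case (b) the second term dominates. In case (c) both are equal to $v^\a$.
\end{proof}

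\begin{rem}
Proposition 2 of \cite{sau} asserts that $X_t^*/V_t\to0$ in probability if $\xi$ is bounded and $V_t/t^a\to\infty$ almost surely for some $a>0$. Its proof uses the power $t^{1+2\a-2\eps}$ in the exponent of \cite[Theorem 1(iii)]{sau}, whereas the argument given for that theorem produces $t^{2\eps}$. For $\a>0$, the failure of the assertion can already be seen with $\xi_s=(1+s)^{(a-1)H}$, $0<a<\a$. Then $V_t\sim t^a/a$, while $X_t$ is Gaussian with variance at least $ct^{2\a}$ for large $t$. The point of (a) is that the ratio can converge almost surely to a different constant.

For $\a>0$ the weak law does hold if $V_t/t^{2\a}\to\infty$ in probability. Indeed, write $M_t=\widetilde W_{Q_t}$ with $\widetilde W$ a Brownian motion. By \eqref{parts} below and $Q\le V$, we have $X_t^*\le t^\a\widetilde W^*_{V_t}$. Moreover $t^\a\sup_{q\ge Kt^{2\a}}\widetilde W^*_q/q$ has the law of $K^{-1/2}\sup_{q\ge1}\widetilde W^*_q/q$, which tends to $0$ as $K\to\infty$. Just below this threshold, for $v(t)\sim t^{2\a}(\log t)^{-p}$, the limit $1$ is possible exactly when $p>2$.
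\end{rem}

Our last result is pathwise and requires no regularity of $V$.

\begin{theo}\label{osc}
Let $0<\a<\frac12$ and let $\xi$ be admissible. Almost surely on the event
\begin{equation}\label{div}
\int_1^\infty\left(\frac{V_t+(X^*_t)^\beta}{t}\right)^{\a}\frac{dt}t=\infty,
\end{equation}
we have $\liminf_{t\to\infty}X_t=-\infty$ and $\limsup_{t\to\infty}X_t=+\infty$.
\end{theo}

Proposition \ref{cases}(c) shows that this is sharp. For instance, the condition $V_t\sim t(\log t)^{-p}$, $p>0$, forces oscillation if and only if $p\le1/\a$. Likewise, an admissible integrand with
\[
X_t\sim t^H(\log t)^{-p}\quad\text{almost surely}
\]
exists if and only if $p>1+\frac1{2\a}$. Thus the scale $t^H$ of the upper deviation bounds can be reached, up to a logarithm, at all large times and always on the same side.

\section{Proof of Theorem \ref{small}}\label{proof-small}
For $\a>0$ the proof rests on the following observation. To keep $X$ small while $V$ grows, one has to bring $M$ back near $0$ many times. Each return carries a small risk of a long excursion, and this risk cannot be removed because $|\xi|\le1$.

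Our examples run $M$ slowly near a target and at full speed away from it. Controls of this type were used by Gurel-Gurevich, Peres and Zeitouni \cite{gpz} to localize a martingale at a fixed time; see also \cite{mcn}. Steering a stochastic integral by running it until it hits a prescribed value is the device of \cite{dud}. Here a further feedback is needed to cancel the memory of the kernel.

We begin with some elementary facts. For $\lambda>0$, replacing $(\xi,W)$ by $(\xi_{\lambda\cdot},\lambda^{-1/2}W_{\lambda\cdot})$ turns $(M,X,V)$ into $(\lambda^{-1/2}M_{\lambda\cdot},\lambda^{-H}X_{\lambda\cdot},\lambda^{-1}V_{\lambda\cdot})$. If $\tau$ is a stopping time and $D>0$ is $\F_\tau$-measurable, Doob's inequality gives, on $\{\tau<\infty\}$,
\begin{equation}\label{doob}
\P\Big(\sup_{s\le D^2}|M_{\tau+s}-M_\tau|>xD\ \Big|\ \F_\tau\Big)\le x^{-2},\qquad x>0.
\end{equation}
When $\a>0$, integration by parts and H\"older's inequality give
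\begin{equation}\label{parts}
X_t=\a\int_0^t(t-s)^{\a-1}M_s\,ds,
\end{equation}
\begin{equation}\label{holder}
Q_t-Q_s\le V_t-V_s\le(t-s)^\theta(Q_t-Q_s)^{1-\theta},\qquad s\le t.
\end{equation}
By \eqref{parts} and Fubini's theorem, $\int_0^tM_s\,ds=\frac{\sin\pi\a}{\pi\a}\int_0^t(t-s)^{-\a}X_s\,ds$. Hence $|\int_{t-h}^tM_s\,ds|\le\frac2{1-\a}h^{1-\a}X^*_t$, and therefore
\begin{equation}\label{return}
\min_{t-h\le s\le t}|M_s|\le4h^{-\a}X^*_t,\qquad 0<h\le t,\quad\a>0.
\end{equation}

The next lemma contains the upper bound for $\a>0$. Its second inequality, which has no prefactor, is needed in Section \ref{proof-trend}.

\begin{lemma}\label{upper}
Let $\a>0$. There are $c_0,C_0>0$, depending only on $\a$, with the following property. Let $\xi$ be admissible, $r\ge0$, $u>0$, $C_0u^\beta\le\nu\le T$ and $m=u^{\beta/2}(\nu/2T)^\a$. Let $\mathcal A$ be the event that there exist $r\le s\le s'\le r+T$ with
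\[
|M_s|\le m,\qquad X^*_{s'}\le u,\qquad V_{s'}-V_s\ge\nu,
\]
and let $\mathcal A'$ be the event that there exist such times with also $|M_{s'}|\le m$. Then
\[
\P(\mathcal A\mid\F_r)\le2e^{-c_0\Lambda(T,u,\nu)},\qquad \P(\mathcal A'\mid\F_r)\le e^{-c_0\Lambda(T,u,\nu)}.
\]
\end{lemma}
\begin{proof}
By scaling we take $u=1$, so that $m<1$. We may set $\xi=1$ after time $r+T$. Then, after any finite stopping time $\tau$, the increments of $M$ in the clock $Q$ form a Brownian motion independent of $\F_\tau$. Define finite stopping times by $\sigma_0=\inf\{t\ge r:|M_t|\le m\}$ and
\[
\rho_i=\inf\{t\ge\sigma_{i-1}:|M_t|=2m\},\qquad\sigma_i=\inf\{t\ge\rho_i:|M_t|=m\},\qquad i\ge1.
\]
Put $A_i=(Q_{\rho_{i+1}}-Q_{\sigma_i})/m^2$ for $i\ge0$. We cut $[\rho_i,\sigma_i]$ into \emph{steps}. A step starts with $|M|$ at a level $y=2^jm$, $j\ge1$, and ends when $|M|$ reaches $y/2$ or $2y$. Write $y^2\zeta$ for the increment of $Q$ during the step. Put $B_i=64\sum(1+\zeta)$, where the sum runs over the steps of $[\rho_i,\sigma_i]$.

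Given the past, $A_i$ is the exit time from $(-2,2)$ of a Brownian motion started in $[-1,1]$, and each $\zeta$ is the exit time from $(\frac12,2)$ of a Brownian motion started at $1$. Each step goes up with probability $\frac13$, so the number of steps in $[\rho_i,\sigma_i]$ has an exponential tail. So does $B_i$, because $B_i>x$ requires either more than $\eps x$ steps, or a contribution larger than $x$ from the first $\lfloor\eps x\rfloor$ steps, and both are exponentially unlikely for small $\eps$. Hence there are absolute constants $\lambda_0,C_1>0$ such that, for $0\le\lambda\le\lambda_0$,
\[
\E\big(e^{\lambda A_0}\mid\F_r\big)\le1+C_1\lambda,\qquad\E\big(e^{\lambda(A_i+B_i)}\mid\F_{\rho_i}\big)\le1+C_1\lambda .
\]

Let $K_i$ be the event that $[\rho_i,\sigma_i]$ contains an interval of length $1$ on which $|M|\ge5$. Starting from $2m$, $|M|$ reaches $7$ before $m$ with probability $m/(7-m)$. By \eqref{doob} with $D=1$ and $x=2$, we get $\P(K_i\mid\F_{\rho_i})\ge m/10$. Take $\lambda=m\min(\lambda_0,1/(20C_1))$ and
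\[
G_n=e^{\lambda A_0}\prod_{i=1}^n\big(1-\tfrac12\1_{K_i}\big)e^{\lambda(A_i+B_i)},\qquad n\ge0.
\]
The $i$-th factor has conditional mean at most $1+C_1\lambda-m/20\le1$ given $\F_{\rho_i}$. Thus $G$ is a positive supermartingale for $(\F_{\rho_{n+1}})_{n\ge0}$.

Suppose that $\mathcal A$ occurs. Then $\sigma_0\le s$. Let $n$ be the number of $i\ge1$ with $\rho_i\le s'$. By \eqref{holder}, a subinterval of $[\sigma_i,\rho_{i+1}]$ of length $h$ contributes to $V$ at most
\[
h^\theta(m^2A_i)^{1-\theta}=(m^{1/\a}h)^\theta A_i^{1-\theta}\le m^{1/\a}h+A_i .
\]
Consider now a step started at level $y$, and let $h$ be the length of its part before $s'$. By \eqref{return}, $h^\a y\le8$. This part therefore contributes at most $(h^\a y)^\beta\zeta^{1-\theta}\le64(1+\zeta)$. Since $m^{1/\a}T=\nu/2$, summing over $[\sigma_0,s']$ gives
\[
A_0+\sum_{i=1}^n(A_i+B_i)\ge\nu/2 .
\]
By \eqref{return} again, $K_i$ does not occur if $\sigma_i\le s'$. This applies to all $i<n$, and also to $i=n$ if $|M_{s'}|\le m$. Consequently $\sup_nG_n\ge\frac12e^{\lambda\nu/2}$ on $\mathcal A$, and $\sup_nG_n\ge e^{\lambda\nu/2}$ on $\mathcal A'$.

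With $C_0=4C_1$ we have $\E(G_0\mid\F_r)\le e^{\lambda\nu/4}$. The maximal inequality for positive supermartingales gives the bounds $2e^{-\lambda\nu/4}$ and $e^{-\lambda\nu/4}$. Finally, $\lambda\nu$ is a constant multiple of $\Lambda(T,1,\nu)$.
\end{proof}

We now describe the integrands used in the examples, still for $\a>0$. The parameters are deterministic sequences $\ell_n>0$, $\delta_n\in(0,1]$, $\eta_n\in(0,\frac12]$ and $\mu_n\in\mathbf R$, $n\ge0$, with $\sum\ell_n=\infty$. We put
\[
m_n=\delta_n\sqrt{\ell_n},\qquad w_n=\delta_n^\beta\ell_n,\qquad D_n=\eta_n\sqrt{w_n},
\]
and $m_{-1}=\mu_{-1}=0$. Then
\begin{equation}\label{ident}
m_n\ell_n^\a=w_n^H,\qquad m_n/D_n=\delta_n^\theta/\eta_n,\qquad4D_n^3\le m_n\ell_n .
\end{equation}

Time is divided into random \emph{periods} $[\tau_n,\tau_{n+1})$, with $\tau_0=0$. Let $\bar\mu_t=\mu_n$ during period $n$, and let $Y_t=\int_0^t(M_s-\bar\mu_s)\,ds$. At time $\tau_n$ we choose the target
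\[
z_n=\mu_n-3m_n\operatorname{sgn}(Y_{\tau_n}),\qquad\operatorname{sgn}(0)=1.
\]
We take $\xi=1$ until $M=z_n$ (a \emph{fast phase}), then $\xi=\delta_n$ until $|M-z_n|=m_n$ (a \emph{slow phase}), then $\xi=1$ until $M=z_n$, and so on. The period ends at the moment when the time it has spent in slow phases reaches $\ell_n$. Its slow phases thus contribute exactly $w_n$ to $V$. The period is \emph{good} if its fast phases last at most $D_n^2$ in total and $|M-z_n|\le D_n$ throughout. Otherwise it is \emph{bad}.

\begin{lemma}\label{control}
This defines an admissible integrand, with the following properties.
\begin{itemize}
\item[(a)] $\P(\text{period $n$ is bad}\mid\F_{\tau_n})\le C\,(|\mu_n-\mu_{n-1}|+m_{n-1}+m_n)/D_n$, with $C$ absolute.
\item[(b)] If $m_n\le D_n$ and period $n$ is good, then
\[
|Y_{\tau_{n+1}}|\le\max(|Y_{\tau_n}|,5m_n\ell_n),\qquad\sup_{\tau_n\le s\le\tau_{n+1}}|Y_s-Y_{\tau_n}|\le5m_n\ell_n,
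\]
\[
\a\int_{\tau_n}^{t\wedge\tau_{n+1}}(t-s)^{\a-1}|M_s-\bar\mu_s|\,ds\le6w_n^H\qquad\text{for all }t\ge\tau_n.
\]
\item[(c)] For all $t,h>0$,
\[
\Big|X_t-\a\int_0^t(t-s)^{\a-1}\bar\mu_s\,ds\Big|\le h^{\a-1}\sup_{s\le t}|Y_s|+\a\int_{(t-h)^+}^t(t-s)^{\a-1}|M_s-\bar\mu_s|\,ds .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Given the past, each slow phase ends the period with probability at least $p=\P(\sup_{s\le1}|W_s|<1)$. So the expected number of fast phases in a period is at most $1/p$. Each of them is almost surely finite, and $\tau_{n+1}-\tau_n\ge\ell_n$. Hence $\xi$ is well defined on $[0,\infty)$, adapted and right-continuous.

(a) The first fast phase starts at a distance $d\le|\mu_n-\mu_{n-1}|+4m_{n-1}+3m_n$ from $z_n$, and the others start at distance $m_n$. We may assume that $D_n>d+m_n$. A fast phase started at distance $x$ reaches distance $D_n$ with probability $x/D_n$. Its duration $S$ satisfies $\P(S>s)\le x/\sqrt s$, so that $\E(1\wedge S/D_n^2)\le2x/D_n$. If the durations $S_j$ add up to more than $D_n^2$, then $\sum_j(1\wedge S_j/D_n^2)\ge1$. Summing over the fast phases, the conditional probability of a bad period is at most $3(d+m_n/p)/D_n$.

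(b) In the slow phases, $-\operatorname{sgn}(Y_{\tau_n})(M-\mu_n)$ lies in $[2m_n,4m_n]$. In the fast phases $|M-\mu_n|\le4D_n$, so they change $Y$ by at most $4D_n^3\le m_n\ell_n$. Hence $-\operatorname{sgn}(Y_{\tau_n})(Y_{\tau_{n+1}}-Y_{\tau_n})$ lies in $[m_n\ell_n,5m_n\ell_n]$, and the first two bounds follow. For a Borel set $A\subset[0,t]$ of measure $|A|$ we have $\a\int_A(t-s)^{\a-1}ds\le|A|^\a$. So the last expression in (b) is at most $4m_n\ell_n^\a+4D_n^{2H}\le6w_n^H$.

(c) By \eqref{parts}, the left side equals $|\a\int_0^t(t-s)^{\a-1}dY_s|$. If $t>h$,
\[
\int_0^{t-h}(t-s)^{\a-1}dY_s=h^{\a-1}Y_{t-h}-(1-\a)\int_0^{t-h}(t-s)^{\a-2}Y_s\,ds .
\]
This is at most $2h^{\a-1}\sup_{s\le t}|Y_s|$ in absolute value, and $2\a<1$.
\end{proof}

We can now prove Theorem \ref{small}. Write $\Lambda=\Lambda(t,u,\nu)$, and let $W^{(\a)}$ be the process $X$ for $\xi=1$. Li and Linde \cite{ll} proved that $\eps^\beta\log\P(\sup_{s\le1}|W^{(\a)}_s|\le\eps)$ has a finite negative limit as $\eps\to0$. In particular,
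\begin{equation}\label{gauss}
\P\Big(\sup_{s\le1}|W_s^{(\a)}|<\eps\Big)\ge c\exp(-C\eps^{-\beta})\qquad\text{for all }\eps>0.
\end{equation}

\subsubsection*{Case (i): $\a>0$}
If $\nu\ge C_0u^\beta$, the upper bound follows from Lemma \ref{upper} with $r=s=0$ and $T=s'=t$. Otherwise $\Lambda\le C_0$ and it is trivial.

For the lower bound, let $c_1>0$ be a small constant depending only on $\a$. If $\nu>c_1t$, then $t/u^\beta\le C\Lambda$, and it suffices to take $\xi=1$ and use \eqref{gauss}. If $\nu\le c_1t$, put $N=\lceil22^\beta\nu/u^\beta\rceil$ and use the constant parameters
\[
\ell=\frac t{2N},\qquad\delta=\Big(\frac{2\nu}t\Big)^H,\qquad\eta=\frac12,\qquad\mu=0.
\]
Then $w=\nu/N$ and $m/D=2(2\nu/t)^\a$. For $c_1$ small enough we have $\delta\le1$ and $m\le D$, and each period is bad with conditional probability at most $\eps=C(\nu/t)^\a\le\frac12$. So the first $2N$ periods are all good with probability at least
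\[
(1-\eps)^{2N}\ge e^{-4N\eps}\ge c\,e^{-C\Lambda}.
\]
On this event $\tau_N\le N(\ell+D^2)\le t\le\tau_{2N}$. Hence $V_t\ge Nw=\nu$, and $|Y|\le10m\ell$ on $[0,t]$ by Lemma \ref{control}(b). An interval of length $\ell$ meets at most two periods. Lemma \ref{control}(b) and (c), with $h=\ell$, therefore give $X^*_t\le10w^H+12w^H\le u$.

\subsubsection*{Case (ii): $\a\le0$}
Here $V\le Q$ and $\Lambda^{2H}=\nu t^{2\a}/u^2$. For $\a<0$ we have, by \cite[(2.3)]{hns},
\[
M_s=\frac1{\Gamma(1+\a)\Gamma(-\a)}\int_0^s(s-r)^{-1-\a}X_r\,dr .
\]
This gives $|M_s-M_r|\le2(s-r)^{-\a}X^*_t$ for $r<s\le t$, which also holds for $\a=0$.

Cut $[0,t]$ into $n$ intervals of length $h=t/n$ and put $y=2uh^{-\a}$. On $[ih,(i+1)h]$, stop when $|M-M_{ih}|$ reaches $2y$, or else at the end of the interval. Let $q_i$ be the increment of $Q$ up to that time. The process
\[
\cos\Big(\frac{M_s-M_{ih}}{2y}\Big)\exp\Big(\frac{Q_s-Q_{ih}}{8y^2}\Big)
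\]
is a martingale and $\cos1>\frac12$, so $\E(e^{q_i/(8y^2)}\mid\F_{ih})\le2$. On $\{X_t^*\le u,\ V_t\ge\nu\}$ we have $\sum_iq_i=Q_t\ge\nu$. The probability of this event is thus at most
\[
2^ne^{-\nu/(8y^2)}=2^n\exp\Big(-\frac n{32}\Big(\frac\Lambda n\Big)^{2H}\Big).
\]
The choice $n=\lfloor8^{-\beta}\Lambda\rfloor$ gives the bound $e^{-n}$, which is trivially valid if $n=0$.

For the lower bound, let $\xi^n$ be the indicator of $\bigcup_{0\le i<n}[it/n,(it+\nu)/n)$, so that $V_t=\nu$. The corresponding processes $X^n$ are centered Gaussian. They satisfy $\E|X^n_s-X^n_r|^2\le C|s-r|^{2H}$, so they are tight in $C[0,t]$. Since $(\xi^n)^2\to\nu/t$ in the weak-$*$ topology of $L^\infty(0,t)$, their covariances converge, and $X^n\to\sqrt{\nu/t}\,W^{(\a)}$ in law. By scaling and \eqref{gauss},
\[
\liminf_n\P\Big(\sup_{s\le t}|X^n_s|<u\Big)\ge\P\Big(\sup_{s\le1}|W_s^{(\a)}|<\Lambda^{-H}\Big)\ge c\,e^{-C\Lambda}.
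\]
This completes the proof of Theorem \ref{small}.\qed

\section{Proof of Theorem \ref{trend}}\label{proof-trend}
We use the standard properties of regularly varying functions \cite[Chapter 1]{bgt}. Constants may now depend on $\varphi$ and $v$. Put $q=\varphi/v^H$ and
\[
f_1(t)=\frac{\varphi(t)}{t^\a\sqrt{v(t)}}=\Big(\frac{v(t)}t\Big)^\a q(t),\qquad
f_2(t)=\frac{v(t)^{1+\a}}{t^\a\varphi(t)^\beta}=\Big(\frac{v(t)}t\Big)^\a q(t)^{-\beta}.
\]
With $f=f_1+f_2$, condition \eqref{test} reads $\int_1^\infty f(t)\,dt/t<\infty$. If $g$ is regularly varying and $R>1$, then $\int^\infty g(t)\,dt/t$ converges if and only if $\sum_kg(R^k)$ does, and in that case $g\to0$. It is clear that (i) implies (ii).

\subsubsection*{(ii) implies (iii)}
Since $\varphi$ is positive and non-decreasing, there is a constant $K\ge1$ such that the event
\[
\mathcal E=\big\{\varphi(t)/K\le X_t\le X_t^*\le K\varphi(t)\ \text{ and }\ v(t)/K\le V_t\le Kv(t)\ \text{ for all }t\ge K\big\}
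\]
has positive probability.

For $f_1$ we use the argument behind Hirsch's test \cite{hir}. If $b\le\a$, then $f_1$ has negative index and its integral converges. Suppose that $b>\a$, and put $x_k=\varphi(2^k)/(K2^{k\a})$. Then $x_k-x_{k-1}\ge cx_k$ for large $k$. Write $M_t=\widetilde W_{Q_t}$, on an enlarged space if necessary, and let $S_k$ be the hitting time of $x_k$ by the Brownian motion $\widetilde W$. Since $X_t\le t^\a\sup_{s\le t}M_s$ and $Q\le V$, on $\mathcal E$ we have $S_k\le Kv(2^k)$ for all large $k$. On the other hand, for large $k$ the variables $S_k-S_{k-1}$ are independent and
\[
\P\big(S_k-S_{k-1}>Kv(2^k)\big)\ge c\min\big(1,f_1(2^k)\big).
\]
The second Borel--Cantelli lemma forces $\sum_kf_1(2^k)<\infty$.

For $f_2$, choose $R\ge2$ with $R^a>2K^2$ and put $t_k=R^k$. For large $k$ we have $V_{t_{k+1}}-V_{t_k}\ge v(t_k)$ on $\mathcal E$. Let $\mathcal A'_k$ be the event $\mathcal A'$ of Lemma \ref{upper} for
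\[
r=t_{k-1},\qquad T=t_{k+2}-t_{k-1},\qquad u=K\varphi(t_{k+2}),\qquad\nu=v(t_k).
\]
Note that $\nu\le T$ for large $k$, because $\mathcal E$ is not empty. Let $J$ be the set of large $k$ for which
\[
\nu\ge\max\big(C_0,\,2\cdot4^{1/\a}R^3\big)\,u^\beta .
\]
Both $[t_{k-1},t_k]$ and $[t_{k+1},t_{k+2}]$ have length at least $T/R^3$. By \eqref{return}, on $\mathcal E$ each of them contains a time at which $|M|\le4u(R^3/T)^\a$. For $k\in J$ this bound is at most $u^{\beta/2}(\nu/2T)^\a$. Hence, for $k\in J$,
\[
\mathcal E\subset\mathcal A_k'\in\F_{t_{k+2}},\qquad\P(\mathcal A'_k\mid\F_{t_{k-1}})\le e^{-cf_2(t_k)}.
\]
Successive conditioning within each residue class modulo $3$, together with $\P(\mathcal E)>0$, gives $\sum_{k\in J}f_2(t_k)<\infty$. For $k\notin J$ the ratio $f_2/f_1=(v/\varphi^\beta)^{1+H}$ is bounded at $t_k$. These indices therefore also give a convergent sum.

\subsubsection*{(iii) implies (i)}
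\emph{Choice of the parameters.} We have $f\to0$ and $(v(t)/t)^\a\le f(t)$, so $v(t)=o(t)$. The index of $f_2$ is at most $0$, so $a-\beta b\le\a(1-a)<1$.

Let $I(t)=\int_t^\infty f(s)\,ds/s$ and
\[
\eta(t)=\frac12\max_{1\le s\le t}\Big(\frac{I(s)}{I(1)}\Big)^{1/4}\frac{1+\log s}{1+\log t}.
\]
This function decreases to $0$. It is slowly varying because $(1+\log t)\eta(t)$ is non-decreasing. Since $\eta\ge cI^{1/4}$,
\begin{equation}\label{eta}
\int_1^\infty\frac{f(t)}{\eta(t)^2}\frac{dt}t<\infty,\qquad\text{and hence}\qquad\frac f{\eta^2}\to0 .
\end{equation}

Define $\kappa$ by $\kappa\a\int_0^1(1-x)^{\a-1}x^{b-\a}dx=1$. By Karamata's representation theorem there is a positive, locally absolutely continuous function $\mu(t)\sim\kappa\varphi(t)t^{-\a}$ with $|\mu'(t)|\le C\mu(t)/t$. Since $b-\a>-1$, Potter's bounds and dominated convergence show that
\begin{equation}\label{abel}
\a\int_0^t(t-s)^{\a-1}g(s)\,ds\sim\varphi(t)\qquad\text{for every locally bounded measurable }g\sim\mu .
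\end{equation}

Let $N(t)=(1+q(t)^{-\beta})/\eta(t)$. This function tends to infinity and is regularly varying with index $(a-\beta b)^+$. Define $s_0=1$, $s_{n+1}=s_n+\ell_n$ and
\[
\ell_n=\frac{s_n}{N(s_n)},\qquad\delta_n=\min\Big(1,\frac{a\,v(s_n)}{s_n}\Big)^H,\qquad\eta_n=\eta(s_n),\qquad\mu_n=\mu(s_n).
\]
Then $s_n\to\infty$ and $s_{n+1}/s_n\to1$. So, for every regularly varying $g$,
\begin{equation}\label{riemann}
g(s_{n+1})\sim g(s_n),\qquad g(s_n)\,\ell_n\sim\int_{s_n}^{s_{n+1}}g(s)\,ds .
\end{equation}
For large $n$,
\begin{equation}\label{wn}
w_n=\frac{a\,v(s_n)}{N(s_n)}\le a\,\eta_n\,\varphi(s_n)^\beta .
\end{equation}
The function $t/N(t)$ has positive index and $v/N$ has non-negative index. Thus $m_n\ell_n=w_n^H\ell_n^{1-\a}$ is the value at $s_n$ of a regularly varying function of positive index, and
\begin{equation}\label{growth}
m_n\ell_n\to\infty,\qquad\max_{j\le n}m_j\ell_j\le Cm_n\ell_n .
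\end{equation}
Let $\xi$ be the integrand of Lemma \ref{control} with these parameters.

\emph{Only finitely many periods are bad.} In this paragraph $n$ is large and all functions are evaluated at $s_n$. By \eqref{ident} and \eqref{wn},
\[
\frac{m_n}{D_n}\le\frac C\eta\Big(\frac v{s_n}\Big)^\a,\qquad\frac{\mu_n}{D_n}\le\frac C\eta\Big(\frac v{s_n}\Big)^\a q\sqrt N .
\]
In particular $m_n/D_n\to0$, by \eqref{eta}. We also have $m_{n-1}\sim m_n$, $|\mu_n-\mu_{n-1}|\le C\mu_n\ell_n/s_n$ and $N\ell_n/s_n=1$. Lemma \ref{control}(a) now gives
\[
\P(\text{period $n$ is bad})\le\frac C\eta\Big(\frac v{s_n}\Big)^\a\big(N+q\sqrt N\big)\frac{\ell_n}{s_n}\le C\,\frac f{\eta^2}\,\frac{\ell_n}{s_n}.
\]
In the last step we used that both $1$ and $q^{1-\beta/2}$ are at most $q+q^{-\beta}$. By \eqref{eta} and \eqref{riemann} these probabilities are summable. From now on we fix a path with finitely many bad periods.

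\emph{The variation.} By \eqref{riemann} and Karamata's theorem,
\[
\sum_{j<n}w_j\sim\int_1^{s_n}a\,v(s)\frac{ds}s\sim v(s_n).
\]
The time spent in fast phases before $\tau_n$ is at most $O(1)+\sum_{j<n}\eta_j^2w_j=o(v(s_n))$. Hence $\tau_n\sim s_n$ and $V_{\tau_n}\sim v(s_n)$. By monotonicity, $V_t\sim v(t)$. It also follows that $\bar\mu_t\sim\mu(t)$.

\emph{The fractional martingale.} Let $t$ belong to period $n$, with $n$ large. By Lemma \ref{control}(b) and \eqref{growth}, $\sup_{s\le t}|Y_s|=O(m_n\ell_n)$. The interval $[t-\ell_n,t]$ meets at most the periods $n-2$, $n-1$ and $n$. Lemma \ref{control}(b) and (c), with $h=\ell_n$, give
\[
X_t-\a\int_0^t(t-s)^{\a-1}\bar\mu_s\,ds=O(w_n^H),
\]
which is $o(\varphi(t))$ by \eqref{wn}. Together with \eqref{abel}, this yields $X_t\sim\varphi(t)$.\qed

\section{Proof of Theorem \ref{osc}}\label{proof-osc}
Since $\xi$ may be replaced by $-\xi$, it suffices to show that the integral in \eqref{div} is almost surely finite on $\mathcal B=\{\inf_tX_t>-\infty\}$. Let $L$ be the local time of $M$ at $0$, and put
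\[
Z_t=\max\Big(\sup_{s\le t}|M_s|,\sqrt{1+Q_t}\Big),\qquad D_t=\big((1+t)^\a Z_t\big)^{\beta/2}=(1+t)^{\theta/2}Z_t^{1-\theta}.
\]
Both processes are continuous, adapted, non-decreasing and at least $1$. We shall use twice that a continuous local martingale converges almost surely on the event where it is bounded above, or bounded below.

\begin{lemma}\label{local}
Almost surely on $\mathcal B$, we have $\int_0^\infty dL_t/D_t<\infty$.
\end{lemma}
\begin{proof}
Let $g_t=\sup\{s<t:M_s=0\}$, with $g_0=0$, and let $U_t=M_t^-/D_{g_t}$. The balayage formula \cite[Chapter VI, \S4]{ry} states that $\Theta_{g_t}S_t=\int_0^t\Theta_{g_s}dS_s$ whenever $\Theta$ is bounded and predictable and $S$ is a continuous semimartingale with the same zeros as $M$. We apply it to $M$ and to $|M|$, with $\Theta=1/D$, and use Tanaka's formula. This gives
\begin{equation}\label{bal}
U_t=N_t+\frac12\int_0^t\frac{dL_s}{D_{g_s}},
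\end{equation}
where $N$ is a continuous local martingale.

For $k>2$ let $\tau=\inf\{t:U_t\ge k\}$. On $\{\tau<\infty\}$, put $g=g_\tau$ and $t=\tau+D_g^2$. By \eqref{doob}, with conditional probability at least $1-4/k^2$ we have $M\le-kD_g/2$ on $[\tau,t]$. In that case $M\le0$ on $[g,t]$, and \eqref{parts} yields
\[
X_t\le Z_g\big(t^\a-(t-g)^\a\big)-\frac k2D_g^{2H}\le\Big(1-\frac k2\Big)D_g^{2H}\le1-\frac k2 .
\]
Here we used $t^\a-(t-g)^\a\le g^\a$ and $g^\a Z_g\le D_g^{2H}$. Therefore
\[
\P\Big(\inf_tX_t>1-\frac k2,\ \sup_tU_t=\infty\Big)\le\frac4{k^2}.
\]
Letting $k\to\infty$, we see that $U$ is almost surely bounded on $\mathcal B$. As $N\le U$, the local martingale $N$ converges on $\mathcal B$. The lemma follows from \eqref{bal} and $D_{g_s}\le D_s$.
\end{proof}

It remains to pass from $L$ to $Z$. Let $S=|M|+Z$, so that $Z\le S\le2Z$, and let $F=S^\theta-Z^\theta\ge0$. By the It\^o--Tanaka formula,
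\[
dF=\theta S^{\theta-1}\big(\operatorname{sgn}(M)\,dM+dL\big)-\frac{\theta(1-\theta)}2S^{\theta-2}dQ-\theta\big(Z^{\theta-1}-S^{\theta-1}\big)dZ .
\]
On $\{|M|=Z\}$ we have $S=2Z$. On the open set $\{|M|<Z\}$, the process $Z$ is locally the maximum of a constant and $\sqrt{1+Q}$, so that $dZ\le dQ/(2Z)$ there. Since $0<\theta<1$, the last two terms add up to at most $-c\,d(Z^\theta)$.

We multiply $F$ by the decreasing function $(1+t)^{-\theta/2}$ and use $F\ge0$ and $F_0=0$. This gives
\[
c\int_0^t(1+s)^{-\theta/2}\,d(Z_s^\theta)\le N'_t+\theta\int_0^t\frac{dL_s}{D_s},
\]
where $N'$ is a continuous local martingale. By Lemma \ref{local}, $N'$ is bounded below on $\mathcal B$, so it converges there, and the left side stays bounded. By Fubini's theorem,
\[
\int_1^\infty Z_t^\theta\,t^{-1-\theta/2}\,dt<\infty\qquad\text{almost surely on }\mathcal B .
\]
Finally, \eqref{parts} and \eqref{holder} show that $(X_t^*)^\beta$ and $V_t$ are both at most $(t^\a Z_t)^\beta$. Since $\big((t^\a Z_t)^\beta/t\big)^\a=Z_t^\theta\,t^{-\theta/2}$, the integral in \eqref{div} is almost surely finite on $\mathcal B$.\qed

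\end{document}
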